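\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lim}{Lim}
\DeclareMathOperator{\Imag}{Im}

\title{Locality and Gaussian Fluctuations of Persistent Laplacian Spectra under Simplex Insertions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Persistent Laplacians compare a data set at two scales, and their spectra serve as features in geometric data analysis. Unlike ordinary Laplacians, they are not local operators: one distant simplex can change their entries and move an eigenvalue by any amount. We prove that their spectral theory is nevertheless local. For every pair of complexes with $m$ simplices in the relevant dimensions, every spectral projector lies within $\varepsilon m$, in trace norm, of a sparse matrix given by a universal local rule. The eigenvalue distribution and the heat-kernel signatures can therefore be maintained, with certified error, in constant time per insertion or deletion. For Vietoris--Rips filtrations of Poisson point clouds we prove locality at the finer scale $\sqrt m$. This yields central limit theorems in every degree and dimension and at every pair of scales. They hold for absolutely continuous spectral statistics and, if an arbitrarily small fraction of the distances is missing at random, for the number of eigenvalues below almost every threshold.
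\end{abstract}

\section{Introduction}\label{sec:intro}

Topological data analysis describes a data set by a growing family of simplicial complexes. Persistent homology counts the holes of an earlier complex $K$ that survive in a later complex $L$. The persistent Laplacian of the pair refines this count: its kernel gives the persistent Betti number, and its positive eigenvalues record geometry \cite{WNW,MWW}. In applications the spectrum is summarized by eigenvalue histograms, heat-kernel signatures and spectral filters. When data are large, noisy or changing, one needs to update these summaries cheaply and to attach error bars to them.

Earlier work established monotonicity and interleaving stability of the up-persistent eigenvalues \cite{MWW,WFM}, and located the steps of a filtration at which the operator changes \cite{KV}. Anh, Dik and Anh \cite{ADA} studied the insertion of one simplex $\sigma$ and called for fast, certified updates of spectral features. Their operator is the case $K=L$, where Weyl's inequality bounds the drift of an eigenvalue by $\|\partial\sigma\|_2^2$. Their stated bound $2\|\partial\sigma\|_2$ follows if $\dim\sigma\le3$, but filling a hollow $4$-simplex produces a drift of $5>2\sqrt5$. For $K\ne L$, Section~\ref{ss:sample} shows that individual eigenvalues obey no inequality beyond interlacing.

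For the kernel, and for ordinary sparse operators, a satisfactory theory exists. Normalized Betti numbers are local \cite{Luck,Elek}, as are persistent Betti numbers \cite{HK} and the spectral distributions of sparse integer matrices \cite{Thom,ATV,CKSV}. Central limit theorems are known for Betti numbers and persistent Betti numbers of random geometric complexes \cite{YSA,HST,CT}, and for linear eigenvalue statistics of spatial adjacency matrices \cite{HNO,HNOS}. For random Schr\"odinger operators, sharp eigenvalue counts have been treated in one dimension \cite{Rez} and under localization \cite{Gri}.

These results do not reach the positive spectrum of the persistent Laplacian. That operator is a Schur complement, so even its trace depends on the whole complex. We therefore ask: \emph{Can the effect of simplex insertions on the persistent spectrum be read off locally?} The answer is yes. If $\Pi_E$ projects onto the eigenvalues below $E$, then
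\[
 \|\Pi_E-\Pi_E^{\mathrm{loc}}\|_1\le\varepsilon m
 \qquad\text{for every pair $K\subseteq L$ and every }E>0,
\]
where each row of $\Pi_E^{\mathrm{loc}}$ is computed from a bounded number of nearby simplices.

The paper makes three contributions.
\begin{enumerate}
\item \textbf{Locality of the whole spectrum.} The estimate above needs no spectral gap, bound on degrees or geometric hypothesis.
\item \textbf{Certified constant-time updates.} All eigenvalue counts and heat-kernel signatures can be maintained deterministically, at a cost per simplex that is independent of the complex.
\item \textbf{Gaussian error bars.} For random point clouds, the central limit theorem extends from the kernel to the positive spectrum, at subcritical and supercritical scales alike.
\end{enumerate}

Section~\ref{sec:setup} fixes the setting. Section~\ref{sec:main} states and proves the results, and Section~\ref{sec:concl} lists what remains open.

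\section{Problem Setup}\label{sec:setup}

We first describe the complexes, then the operator, and then a sparse quadratic form that counts its eigenvalues.

\subsection{Simplicial pairs and random filtrations}

Fix a degree $k\ge0$. A \emph{pair} consists of finite simplicial complexes $K\subseteq L$. We write $L_j$ for the set of $j$-simplices of $L$, each with a fixed orientation, and put $m=|L_k|+|L_{k+1}|$.

\begin{definition}[Random Vietoris--Rips pair]\label{def:rips}
Let $\mathcal X$ be a homogeneous Poisson process of any positive intensity in $\R^d$. Each two points $x,y$ receive the measured distance $|x-y|+\zeta_{xy}$, where the $\zeta_{xy}$ are independent copies of an error $\zeta\in[0,\infty]$. Fix $0<s\le t<\infty$ with $\Prob(\zeta<s)>0$. The edge $xy$ is \emph{early} if its measured distance is at most $s$, \emph{late} if it lies in $(s,t]$, and \emph{absent} otherwise. For bounded $\Lambda\subset\R^d$, let $K$ be the clique complex of the early edges on $\mathcal X\cap\Lambda$, and $L$ that of the early and late edges. The data are \emph{noisy} if $\Prob(\zeta>t)>0$.
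\end{definition}

The choice $\zeta=0$ gives the usual Vietoris--Rips filtration. The data are noisy if each distance is missing with some probability in $(0,1)$, or if the errors are exponential with any mean.

\subsection{Boundaries and the persistent Laplacian}

On $\R^{L_k}$, let $P$ be the coordinate projection onto $\R^{K_k}$, and set
\[
 D=\sum_{\sigma\in L_{k+1}}(\partial\sigma)(\partial\sigma)^*,\qquad H=D+P .
\]
We identify real symmetric matrices with quadratic forms and pad them with zeros when necessary.

\begin{definition}[Up-persistent Laplacian \cite{WNW,MWW}]
Let $\partial^{K,L}$ be the restriction of $\partial$ to the $(k+1)$-chains of $L$ whose boundary lies in $K$. The \emph{up-persistent Laplacian} is the operator $\Delta=\partial^{K,L}(\partial^{K,L})^*$ on $\R^{K_k}$.
\end{definition}

By \cite[Theorem~4.6]{MWW}, $\Delta$ is the generalized Schur complement of $D$ onto $K_k$. Equivalently,
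\begin{equation}\label{eq:schur}
 \langle g,\Delta g\rangle=\min\{\langle f,Df\rangle: Pf=g\}.
\end{equation}
Let $\lambda_1\le\lambda_2\le\cdots$ be its eigenvalues. For $E>0$, put $\Pi_E=\one_{[0,E)}(\Delta)$ and $N(E)=\tr\Pi_E$.

\subsection{Single simplex insertion and inertia}

Write $n_-(A)$ for the number of negative eigenvalues of a form $A$. This number is nonincreasing in $A$ and invariant under invertible changes of variables. A perturbation changes it by at most its rank. With $H^+$ denoting the pseudoinverse, we have
\begin{equation}\label{eq:inertia}
 N(E)=n_-(D-EP),\qquad S:=(1+\Delta)^{-1}=PH^+P .
\end{equation}
Indeed, $P$ maps a negative subspace of $D-EP$ injectively to a negative subspace of $\Delta-E$, and a linear choice of minimizer in \eqref{eq:schur} gives the converse. For the second identity, note that $\ker H\subseteq\ker P$, and that on $(\ker H)^\perp$ the invertible form $H$ has Schur complement $1+\Delta$. In particular, inserting one simplex into $K$ or into $L$ changes $N(E)$ by at most one.

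\subsection{Restated objective}

We want to describe $N(E)$ by local data, up to $o(m)$ for every pair and up to fluctuations $o(\sqrt m)$ for random pairs. To allow unbounded degrees, let $D_h$ be $D$ with the row and column of every $k$-simplex having more than $h$ cofaces in $L_{k+1}$ set to zero. Each row of $D_h$ has at most $(k+1)h+1$ nonzero entries. Table~\ref{tab:notation} collects the notation.

\begin{table}[ht]
\centering
\caption{Notation}\label{tab:notation}
\begin{tabular}{ll}
\hline\hline
\textbf{Symbol}&\textbf{Meaning}\\\hline
$m$&Number of $k$- and $(k+1)$-simplices of $L$\\
$D$, $D_h$&Up-Laplacian of $L$ and its sparse truncation\\
$P$, $H$&Projection onto $\R^{K_k}$, and $D+P$\\
$\Delta$, $S$&Up-persistent Laplacian, and $(1+\Delta)^{-1}$\\
$\Pi_E$, $N(E)$&Spectral projector and eigenvalue count below $E$\\
$\|\cdot\|$, $\|\cdot\|_1$&Operator norm and trace norm\\
$\Lambda_n$, $Q_a$&The box $[0,n)^d$ and the cube $a+[0,1)^d$, $a\in\mathbb Z^d$\\
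\hline\hline
\end{tabular}
\end{table}

\section{Quantitative locality of the spectrum}\label{sec:main}

\subsection{Main theorems}

\begin{theorem}[Locality of spectral projectors]\label{thm:local}
There is a constant $C=C(k)$ with the following property. For every $0<\varepsilon<1$ there are an integer $h\le C\varepsilon^{-3}$ and polynomials $\pi_E$, $E>0$, in two noncommuting variables, such that
\[
 \|\Pi_E-\pi_E(D_h,P)\|_1\le\varepsilon m
\]
for every pair $K\subseteq L$ and every $E>0$. The polynomials have degree at most $\exp(C\varepsilon^{-3})$, and $E\mapsto\pi_E$ is a step function with finitely many steps.
\end{theorem}

The polynomials are chosen before the pair is known, and the threshold $E$ is not blurred. The theorem is informative when $K_k$ makes up a fixed fraction of the $m$ simplices, as it does in Definition~\ref{def:rips}.

\begin{corollary}[Filters, updates and limits]\label{cor:local}
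Fix $k$ and $\varepsilon$.
\begin{enumerate}
\item[(a)] If $f$ is right-continuous with total variation at most one on $[0,\infty)$, then $f(\Delta)$ is within $\varepsilon m$ in trace norm of a linear combination, depending only on $f$, of $P$ and the $\pi_E(D_h,P)$. In particular, at every time $u$ the heat-kernel signature $\operatorname{diag}e^{-u\Delta}$ is local up to $\ell^1$ error $\varepsilon m$.
\item[(b)] All the matrices $\pi_E(D_h,P)$ and their traces can be maintained deterministically under insertions and deletions of single simplices in $K$ or $L$. Each update takes $O_{k,\varepsilon}(1)$ arithmetic and dictionary operations in the worst case.
\item[(c)] Consider a sequence of pairs whose signed incidence graphs on $L_k\cup L_{k+1}$, with $K_k$ marked, converge in the Benjamini--Schramm sense. Then $N(E)/m$ converges uniformly in $E$.
\end{enumerate}
\end{corollary}

Part (b) certifies bounds on individual eigenvalues. If $\widetilde N(E)$ is the maintained trace, then $\widetilde N(E)\ge j+\varepsilon m$ proves $\lambda_j<E$, and $\widetilde N(E)<j-\varepsilon m$ proves $\lambda_j\ge E$.

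\begin{theorem}[Gaussian fluctuations]\label{thm:clt}
In the setting of Definition~\ref{def:rips}, let $F(\Lambda)$ be one of the following statistics of the pair on $\Lambda$:
\begin{enumerate}
\item[(i)] $\tr f(\Delta)$, where $f$ is absolutely continuous on $[0,\infty)$ and $f'$ is integrable;
\item[(ii)] $N(E)$, where the data are noisy and $E$ lies outside a deterministic Lebesgue null set depending on $k$ and the model.
\end{enumerate}
Then $n^{-d}\Var F(\Lambda_n)$ has a finite limit $v$, and
\[
 n^{-d/2}\bigl(F(\Lambda_n)-\Ex F(\Lambda_n)\bigr)\Longrightarrow\mathcal N(0,v).
\]
In case (ii), $v>0$. Any finitely many such statistics, with possibly different $k,s,t$, converge jointly to a Gaussian vector.
\end{theorem}

Case (i) includes heat traces for exact distances. In case (ii), the events $\lambda_j<E$ and $N(E)\ge j$ coincide. Hence, uniformly in $j$,
\[
 \Prob(\lambda_j<E)=\Prob\Bigl(\mathcal N(0,v)\le n^{-d/2}\bigl(\Ex N(E)-j\bigr)\Bigr)+o(1).
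\]

\subsection{Theoretical guarantees for arbitrary complexes}

Two lemmas lead to Theorem~\ref{thm:local}. In this subsection $C$ depends only on $k$. We will use the bound $\tr H\le(k+2)m$.

\begin{lemma}[Universal near-gaps]\label{lem:gaps}
For each integer $r\ge2$ there are points $0=z_0<\dots<z_J=1$, with spacing at least $2^{-Cr^2}$, such that for every pair each open interval $(z_i,z_{i+1})$ contains at most $Cm/r$ eigenvalues of $S$, counted with multiplicity.
\end{lemma}

Eigenvalues may have high multiplicity, but they can pile up only at points known in advance. We adapt the diophantine method that Thom \cite{Thom} used for integer matrices.

\begin{proof}
Choose $I\supseteq K_k$ such that $\R^I$ is a complement of $\ker H$. The principal submatrix $H_I$ is positive definite and has Schur complement $1+\Delta$. Thus $p(x)=\det(xH_I-P)$ is an integer polynomial of degree at most $m$. Its roots are the numbers $(1+\lambda_j)^{-1}$ and some zeros. Its leading coefficient is $\det H_I\le e^{\tr H}\le e^{(k+2)m}$.

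Let $\mathcal A$ be the set of roots in $[0,1]$ of nonzero integer polynomials with degree at most $r$ and coefficients bounded by $2^r$. It contains $0$ and $1$. The roots of a squarefree integer polynomial of degree $n\ge2$ and Mahler measure $M$ are at least $n^{-(n+2)/2}M^{1-n}$ apart \cite{Mahler}. Apply this to the squarefree part of a product of two of our polynomials, for which $n\le2r$ and $M\le16^r$. It shows that $\mathcal A$ is $2^{-Cr^2}$-separated. Add points to $\mathcal A$ so that all spacings lie between $2^{-Cr^2}$ and $2^{-r^2-r}$. This defines the $z_i$.

Fix $i$. More than $2^{r(r+1)}$ polynomials of degree at most $r$ have coefficients in $\{0,\dots,2^r\}$, and their values at $z_i$ lie in $[0,(r+1)2^r]$. The difference $q\ne0$ of some two of them satisfies $|q(z_i)|\le(r+1)2^{-r^2}$. Bounding $q'$ by its coefficients gives
\[
 |q|\le4^r\text{ on }[0,1],\qquad |q|\le4^r2^{-r^2}\text{ on }[z_i,z_{i+1}].
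\]
Remove from $p$ all primitive irreducible factors that it shares with $q$, obtaining $p_1\in\mathbb Z[x]$. Since $q$ has no root in $(z_i,z_{i+1})$, the $b$ roots of $p$ in that interval all remain. The resultant of $p_1$ and $q$ is a nonzero integer, so
\[
 1\le e^{(k+2)mr}\prod_{p_1(x)=0}|q(x)|\le e^{(k+2)mr}\,4^{rm}\,2^{-r^2b}.
\]
Hence $b\le Cm/r$.
\end{proof}

\begin{lemma}[Sparse resolvent]\label{lem:resolvent}
For each integer $h\ge1$ there is a polynomial $g$ of degree at most $e^{Ch}$ such that, for every pair, $S'=Pg(D_h+P)P$ satisfies $0\le S'\le1$ and
\[
 S'-S=X_1+X_2,\qquad \rank X_1\le Cm/h,\qquad \|X_2\|\le e^{-h},
\]
with $X_1,X_2$ symmetric.
\end{lemma}

Long-range effects come from small positive eigenvalues of $H$. L\"uck's determinant argument \cite{Luck} shows that there are few of them.

\begin{proof}
Put $H_h=D_h+P$ and $S_h=PH_h^+P$. Since $H_h\ge P$, the range of $P$ lies in that of $H_h$, and $0\le S_h\le1$. At most $(k+2)m/h$ simplices have more than $h$ cofaces. Therefore $S-S_h=PH^+(H_h-H)H_h^+P$ has rank at most $2(k+2)m/h$.

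The positive eigenvalues of $H_h$ have a positive integer as their product, and their sum is at most $(k+2)m$. Taking logarithms, at most $(k+2)m/h$ of them are below $e^{-h}$. By row sums, $\|H_h\|\le b:=(k+2)h+1$. Set
\[
 g(x)=\frac{1-(1-x/b)^{\lceil 2hbe^h\rceil}}{x}.
\]
Then $0\le g(x)\le1/x$ on $(0,b]$, and $1/x-g(x)\le e^{-h}$ on $[e^{-h},b]$. Since $P$ annihilates $\ker H_h$, we get $0\le S'\le S_h$. Splitting the spectrum of $H_h$ at $e^{-h}$ gives the decomposition.
\end{proof}

\noindent\textbf{Completion of the proof of Theorem~\ref{thm:local}.}
\begin{proof}
Take $r\ge2$ and $h=r^3$. Let $2\delta\ge2^{-Cr^2}$ be the least spacing in Lemma~\ref{lem:gaps}. Let $c$ be the midpoint of the interval $[z_i,z_{i+1})$ that contains $(1+E)^{-1}$, and define
\[
 \psi(x)=\frac12+\frac1\pi\int_{\delta/r}^{r}\operatorname{Re}\frac{1}{x-c+\mathrm iy}\,dy .
\]
Evaluating the integral shows that $0\le\psi\le1$, and that $|\psi(x)-\one_{x>c}|\le1/r$ when $\delta\le|x-c|\le1$. Now $\Pi_E$ is the projector of $S$ onto its eigenvalues above $(1+E)^{-1}$. So Lemma~\ref{lem:gaps} gives $\|\Pi_E-\psi(S)\|_1\le Cm/r$.

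At height $y$, adding $X_1$ changes a resolvent by at most $2\rank X_1/y$ in trace norm. Adding $X_2$ changes it by at most $m\|X_2\|/y^2$. Hence
\[
 \|\psi(S)-\psi(S')\|_1\le\frac{Cm}{h}\log\frac{r^2}{\delta}+\frac{mre^{-h}}{\delta}\le\frac{Cm}{r}.
\]
Finally, $\psi$ is $(r/\delta)$-Lipschitz, so a Bernstein polynomial $\psi_0$ of degree at most $2^{Cr^2}$ approximates it within $1/r$ on $[0,1]$. Take $\pi_E(D_h,P)=\psi_0(S')$ and $r=\lceil C/\varepsilon\rceil$. This polynomial depends on $E$ only through $i$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:local}]
For (a), use $f(\Delta)=f(\infty)P-\int_{(0,\infty)}\Pi_E\,df(E)$. The $\ell^1$ norm of a diagonal is at most the trace norm.

For (b), store the cofaces of each $k$-simplex. An update changes at most $k+2$ of these lists, and a simplex crossing the cutoff has at most $h+1$ cofaces. So boundedly many entries of $D_h$ and $P$ change. Since $D_h$ is sparse, only boundedly many entries of each $\pi_E(D_h,P)$ are affected, and each is recomputed by a bounded search.

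For (c), $m^{-1}\tr\pi_E(D_h,P)$ is the average of a bounded function of a ball of fixed radius, so it converges. There are finitely many $\pi_E$, and $\varepsilon$ is arbitrary.
\end{proof}

\subsection{Theoretical guarantees for random point clouds}

Place $\lfloor n/\ell\rfloor^d$ disjoint grid blocks of integer side $\ell$ in $\Lambda_n$, and let $\Lambda^a$ be the block containing $Q_a$, if there is one. Write $\Lim$ for $\limsup_{\ell\to\infty}\limsup_{n\to\infty}$. We will prove the locality estimate
\begin{equation}\label{eq:additive}
 \Lim\, n^{-d}\Var G=0,\qquad G=F(\Lambda_n)-\sum_{\text{blocks }\Lambda}F(\Lambda).
\end{equation}
This implies all the convergence statements of Theorem~\ref{thm:clt}. Indeed, the blocks are independent and identically distributed. For $v_n=n^{-d}\Var F(\Lambda_n)$, it follows that $\Lim|\sqrt{v_n}-\sqrt{v_\ell}|=0$, so $v_n$ converges. The classical central limit theorem for the block sum then transfers to $F(\Lambda_n)$. Since \eqref{eq:additive} is preserved by linear combinations, the convergence is joint.

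We generate the data from independent variables: a list of points for each unit cube, and an infinite array of errors for each two equal or distinct cubes at distance at most $t$. The \emph{variables of $a$} are the list of $Q_a$ and the arrays involving $Q_a$. Colour the cubes by $a$ modulo $\lceil t\rceil+2$. Two cubes of one colour share no variable, and no simplex meets both.

Let $M_a$ count the $k$- and $(k+1)$-simplices of the infinite complex $L$ that have a vertex in $Q_a$. It has all moments. Let $\nabla_aF$ be $F$ minus its value with $Q_a$ emptied. By \eqref{eq:inertia}, $|\nabla_aN(E)|\le M_a$.

We need two standard facts about a square-integrable function $G$ of independent variables $\omega_a$. If the sets $I_c$ cover the indices, and $U$ contains each index independently with probability $u$, then
\begin{align}
 \Var G&\le\sum_c\Ex\Var(G\mid\omega_a,\ a\notin I_c),\label{eq:V1}\\
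 \Var G&=\int_0^1\sum_a\Ex\Var_{\omega_a}\Ex[G\mid\omega_{U\cup\{a\}}]\,du.\label{eq:V2}
\end{align}
Both follow from the Hoeffding decomposition $G=\sum_JG_J$. The term $c$ in \eqref{eq:V1} equals $\sum_{J\cap I_c\ne\emptyset}\Ex G_J^2$, and the term $a$ in \eqref{eq:V2} equals $\sum_{J\ni a}u^{|J|-1}\Ex G_J^2$.

\begin{lemma}[Stabilization of one insertion]\label{lem:stab}
Let $(K,L)$ increase through a directed family of pairs in which $L$ contains the boundary of a $(k+1)$-simplex $\sigma$ but not $\sigma$. Let $\xi(E)\in\{0,1\}$ be the decrease of $N(E)$ when $\sigma$ is inserted into $L$. Then $\int_0^\infty\varphi\xi\,dE$ converges for every integrable $\varphi$.
\end{lemma}

As for persistent Betti numbers \cite{HST}, monotonicity takes the place of decay of correlations.

\begin{proof}
For $y>0$, put $R(y)=\sup_f\{2\langle\partial\sigma,f\rangle-\langle f,(D+yP)f\rangle\}$. This decreases as the pair grows. It is finite exactly when $\partial\sigma\perp\ker H$. If it is infinite, adding an element of $\ker H$ to $f$ cancels the new term in \eqref{eq:schur}, so $\xi=0$.

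Otherwise, work on $(\ker H)^\perp$, and let $\Delta'$ be the operator after insertion. The Schur determinant formula and the matrix determinant lemma give
\[
 \int_0^\infty\frac{\xi(E)}{E+y}\,dE=\log\frac{\det(\Delta'+y)}{\det(\Delta+y)}=\log(1+R(y))+c,
\]
with $c$ independent of $y$. Either $R$ is always infinite, or it is eventually finite and converges. Subtracting the identity at $y=1$ proves the lemma for $\varphi(E)=(E+1)^{-1}(E+y)^{-1}$ with $y>1$. These functions span a dense subspace of $L^1(0,\infty)$, by uniqueness of the Stieltjes transform. Since $0\le\xi\le1$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}(i)]
Write $F=f(\infty)|K_k|-\int f'(E)N(E)\,dE$, so that $|\nabla_aF|\le CM_a$. Fill $Q_a$ by inserting its simplices one at a time, in order of dimension. By Lemma~\ref{lem:stab}, $\nabla_aF(\Lambda)$ converges almost surely and in $L^2$ as the box $\Lambda$ increases to $\R^d$. Hence $\nabla_aG=\nabla_aF(\Lambda_n)-\nabla_aF(\Lambda^a)$ tends to zero in $L^2$ as $\ell\to\infty$, uniformly over cubes at distance at least $\sqrt\ell$ from the complement of their block. The other cubes form a vanishing fraction. By \eqref{eq:V1}, $\Var G\le\sum_a\Ex(\nabla_aG)^2$, which proves \eqref{eq:additive}.
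\end{proof}

Lemma~\ref{lem:stab} gives no information at a fixed threshold. For case (ii) we show that rare local configurations imitate a Cauchy potential, which damps the influence of distant changes.

Let $I$ be a finite set of variables. An \emph{attachment} is a form in $I$ and in finitely many \emph{private} variables. Different attachments in a sum have disjoint private variables. Attachments $X,X'$ are \emph{equivalent} if $n_-(B+X)-n_-(B+X')$ is the same for every form $B$ that avoids their private variables. Two operations preserve equivalence: an invertible change of the private variables, which may add multiples of the other variables to them, and the removal of a direct summand in private variables.

For each $a$ in a finite set $\mathcal G$, fix an attachment $Y_a$, a set $T_a$ of at most $r$ of its private variables, and a form $R_a$ on $T_a$. Let $P_a$ project onto $\R^{T_a}$, and fix $0<\gamma\le1$. For a law $\nu$ on $\R$, let $Y_a[\nu]$ be the law of $Y_a$ plus a diagonal matrix on $T_a$ with independent entries of law $\nu$. Let $\kappa$ be the standard Cauchy law, and let $V_a$ be such a diagonal matrix for $\kappa$. Put $\kappa_a=Y_a[\kappa]$, and let $\beta_a$ be the law of $Y_a+R_a+\gamma V_a$.

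For a form $A$ on $I$ and independent attachments $X_a\sim\mu_a$ of integrable size, define
\[
 \Phi_A(\mu)=\Ex\,n_-\Bigl(A+\sum_{a\in\mathcal G}X_a\Bigr).
\]
This is linear in each $\mu_a$. Let $\Phi_A^a(\mu)$ be its value when $\mu_a$ is replaced by $\beta_a-\kappa_a$. In the next two lemmas, $C$ depends only on $r$, $\gamma$ and a bound for the norms $\|R_a\|$.

\begin{lemma}[Cauchy damping]\label{lem:cauchy}
If $p>0$ and $\mu_a\ge p\kappa_a$ for all $a$, then for all forms $A,A'$,
\[
 \sum_a|\Phi^a_A(\mu)-\Phi^a_{A'}(\mu)|\le Cp^{-1}\rank(A-A').
\]
\end{lemma}

The proof rests on Lloyd's observation \cite{Lloyd} that averaging a Cauchy potential makes it imaginary.

\begin{proof}
Put each index in a random set $J$ with probability $p$, independently. Draw $X_a$ from $\kappa_a$ if $a\in J$, and from the normalized remainder of $\mu_a$ otherwise. Given $J$ and the attachments outside $J$, the total form is $B+V$, with $B$ fixed and $V=\sum_{a\in J}V_a$. For $a\in J$, put
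\[
 \xi_a(B)=\Ex_V\bigl[n_-(B+V+R_a-(1-\gamma)V_a)-n_-(B+V)\bigr].
\]
Then $\Phi_A^a=p^{-1}\Ex[\one_{a\in J}\,\xi_a(B)]$. It suffices to prove $\sum_{a\in J}|\xi_a(B)-\xi_a(B')|\le C\rank(B-B')$.

For a complex symmetric matrix $M$ with $\Imag M>0$, put $\mathsf n(M)=\pi^{-1}\Imag\tr\log M$. This function is bounded, and harmonic in each diagonal entry. For real $B$, we have $\mathsf n(B+\eta+\mathrm i\eta^2)\to n_-(B)$ as $\eta\downarrow0$. Set
\[
 P_J=\sum_{a\in J}P_a,\qquad M=B+\eta+\mathrm i\eta^2+\mathrm iP_J,\qquad Z_a=R_a-\mathrm i(1-\gamma)P_a .
\]
The Poisson formula, applied to each Cauchy entry, gives $\xi_a(B)=\lim_{\eta\downarrow0}[\mathsf n(M+Z_a)-\mathsf n(M)]$. Moreover,
\[
 \mathsf n(M+Z_a)-\mathsf n(M)=\frac1\pi\Imag\int_0^1\tr\bigl(Z_a\Gamma_a(x)\bigr)\,dx,
 \qquad \Gamma_a(x)=P_a(M+xZ_a)^{-1}P_a .
\]
If $Mf=g=P_Jg$, then $\|P_Jf\|^2\le|\langle f,Mf\rangle|\le\|P_Jf\|\|g\|$. Thus $\|P_JM^{-1}P_J\|\le1$, and in the same way $\|\Gamma_a(x)\|\le1/\gamma$.

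Use primes for the objects built from $B'$. The resolvent identity gives
\[
 \Gamma_a(x)-\Gamma'_a(x)=\bigl(1-x\Gamma_a(x)Z_a\bigr)\bigl(\Gamma_a(0)-\Gamma_a'(0)\bigr)\bigl(1-xZ_a\Gamma'_a(x)\bigr).
\]
The outer factors have norm at most $C$. The middle factors are the diagonal blocks of $P_J(M^{-1}-M'^{-1})P_J$. That matrix has norm at most $2$ and rank at most $\rank(B-B')$. So the trace norms of the blocks sum to at most $2\rank(B-B')$, which proves the claim.
\end{proof}

\begin{lemma}[Discrete damping]\label{lem:discrete}
Suppose that for each integer $j\ge j_0\ge1$ there is a law $\nu_j$ such that
\begin{equation}\label{eq:thick}
 \sup_x|(\nu_j-\kappa)((-\infty,x])|\le j^{-4},\qquad \mu_a\ge2^{-j}Y_a[\nu_j]\quad\text{for all }a.
\end{equation}
Then for every $j\ge j_0$,
\[
 \sum_a|\Phi^a_A(\mu)-\Phi^a_{A'}(\mu)|\le C\bigl(2^j\rank(A-A')+|\mathcal G|/j\bigr).
\]
\end{lemma}

Unweighted complexes produce only atomic laws, so Lemma~\ref{lem:cauchy} does not apply to them directly. We add a Cauchy component and then remove it one dyadic scale at a time.

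\begin{proof}
The laws $\mu_a^j=\mu_a+2^{-j}(\kappa_a-Y_a[\nu_j])$ dominate $2^{-j}\kappa_a$. Fix $J\subseteq\mathcal G$. For $i\in\{j,j+1\}$ and $0\le x\le2^{-j-2}$, let $\phi_i(x)$ be $\Phi_A$ evaluated at the laws
\[
 \mu_a^i+x\one_{a\in J}(\beta_a-\kappa_a)\ \ge\ 2^{-j-2}\kappa_a .
\]
Then $\phi_i'(0)=\sum_{a\in J}\Phi_A^a(\mu^i)$. The second derivative is a sum over distinct $a,b\in J$. For fixed $b$, condition on $V_b$ and absorb attachment $b$ into $A$. Its versions under $\beta_b$ and $\kappa_b$ differ by rank at most $r$, so Lemma~\ref{lem:cauchy} bounds the sum over $a$ by $C2^j$. Hence $|\phi_i''|\le C2^j|\mathcal G|$.

As a function of one diagonal entry, $n_-$ is monotone with oscillation at most one. Changing the law of that entry from $\nu_j$ to $\kappa$ therefore changes its mean by at most $j^{-4}$. Changing one attachment and one entry at a time gives $|\phi_j-\phi_{j+1}|\le C2^{-j}j^{-4}|\mathcal G|$. Taylor's formula at $x=2^{-j-2}j^{-2}$ now yields
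\[
 |\phi_j'(0)-\phi_{j+1}'(0)|\le C|\mathcal G|\bigl(2^{-j}j^{-4}/x+2^jx\bigr)\le C|\mathcal G|j^{-2}.
\]
Choosing $J$ according to signs, we obtain $\sum_a|\Phi^a_A(\mu^j)-\Phi^a_A(\mu^{j+1})|\le C|\mathcal G|j^{-2}$.

As $j\to\infty$, $\mu^j\to\mu$ in total variation, and $\Phi_A^a$ is the mean of a quantity bounded by $r$. Summing over scales gives $\sum_a|\Phi^a_A(\mu^j)-\Phi^a_A(\mu)|\le C|\mathcal G|/j$. The same holds for $A'$. Apply Lemma~\ref{lem:cauchy} to $\mu^j$ to finish.
\end{proof}

We next construct the laws $\nu_j$. A \emph{resonator} on a $k$-simplex $\tau$ is a finite, possibly empty, collection of branches. A \emph{branch} is a new vertex $x$ joined to the vertices of $\tau$, together with a resonator on each of the $k+1$ new facets of $\tau\cup\{x\}$. All edges are early. The \emph{size} is the total number of new vertices, which is finite. A resonator has \emph{value} $w$ if its contribution to the form $D-EP$ is equivalent to $wf(\tau)^2$.

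\begin{lemma}[Resonators]\label{lem:res}
Let $E>0$ be nonintegral. Divide $\R$ into $q$ intervals of equal $\kappa$-measure. Each interval contains the value of a resonator of size at most $C(k,E)\,q^{1/10}$.
\end{lemma}

The values obey a continued-fraction recursion, like the one Salez \cite{Salez} used to realize eigenvalues by trees.

\begin{proof}
The set $\mathcal W$ of values contains $0$ and is closed under addition. A branch whose new facets all carry the value $w$ contributes, up to orientation, $(f_0+\dots+f_{k+1})^2+(w-E)\sum_{i\ge1}f_i^2$, where $f_0=f(\tau)$. Completing the square shows that
\[
 \theta(w):=1-\frac{k+1}{w-E+k+1}\in\mathcal W\qquad\text{if }w\in\mathcal W,\ w\ne E-k-1 .
\]
Since $\theta(0)\ne0$, the values $\theta(n\theta(0))$ tend to $1$ and differ from $1$. So $\overline{\mathcal W}$ is not discrete, and it contains $\lfloor E\rfloor$. It then contains $\theta(\lfloor E\rfloor)<0$. A closed subsemigroup of $\R$ with elements of both signs is a group. Hence $\overline{\mathcal W}=\R$.

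Put $\eta=(k+2)^{-10}$. Choose $c\in\mathcal W$ so large that $\phi(w)=\theta(w+c)$ is $\eta$-Lipschitz on $[-2,2]$. Finitely many translates $b+\phi([-1,1])$ with $b\in\mathcal W$ cover $[-1,1]$. We claim that each $y\in[-1,1]$ is within $\eta^i$ of a value of size at most $C(k+2)^i$. For $i=0$, use the value $0$. For the inductive step, write $y=b+\phi(y')$ and approximate $y'$. The sizes satisfy $m_{i+1}\le C+(k+1)m_i$, which proves the claim.

View $\R\cup\{\infty\}$ as a circle with arc length $\kappa$. It is covered by the images of $[-1,1]$ under finitely many maps $w\mapsto w+b$ and $w\mapsto\theta(w+b)$ with $b\in\mathcal W$. These maps are Lipschitz into the circle. Approximating a preimage of an interval's midpoint to within a small constant times $1/q$ gives a value in that interval, of size at most $Cq^{1/10}$.
\end{proof}

Fix a cube $Q_a$ and condition on all variables other than those of $a$. The terms of $D-EP$ from simplices with a vertex in $Q_a$ form an attachment. Its private variables are the $k$-simplices with a vertex in $Q_a$. Let $\mu_a$ be its law. A \emph{probe} is an independent copy of the variables of $a$. We write $X_a'$ for its attachment and $M_a'$ for its value of $M_a$.

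\begin{lemma}[Switching templates]\label{lem:template}
Suppose the data are noisy. Almost surely the probe determines a finite $r_a\ge M_a'$, a set $T_a$ of private variables and, for each nonintegral $E>0$, an attachment $Y_a$ and forms $R_a^0,R_a^1$ on $T_a$, with these properties.
\begin{enumerate}
\item[(a)] $Y_a+R_a^1$ is equivalent to $X_a'$, and $Y_a+R_a^0$ is equivalent to $0$. Each has the form $D'-EP'$ with $D',P'\ge0$ independent of $E$.
\item[(b)] If $r_a\le r$, then $|T_a|\le r$ and $\|R_a^i\|\le E+r$. After some outcomes are replaced by equivalent attachments, $\mu_a$ satisfies \eqref{eq:thick}, with $j_0$ and the $\nu_j$ depending only on $k,E,r$.
\end{enumerate}
The construction is translation covariant and uses only points within distance $t$ of $Q_a$.
\end{lemma}

A resonator can only be placed on a simplex of $K$. We therefore join each new $(k+1)$-simplex of $L$, through a collar, to a sphere in $K$ from which it can be switched on and off.

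\begin{proof}
\emph{Cloning.} Replace each probe point by a nonempty set of clones. Join the clones of one point by early edges, and let all other edges inherit their status. Then delete any edges with an endpoint in $Q_a$. We call the result a \emph{descendant} of the probe.

Almost surely the probe points are interior to $Q_a$, all errors lie in the support of $\zeta$, and no measured distance equals $s$ or $t$. So we can choose small disjoint balls around the probe points with the following property. For points anywhere in these balls and fresh errors, an inherited early or late status has probability bounded below, as does an early edge within one ball. Also, each edge is absent with probability at least $\Prob(\zeta>t)>0$. Prescribing the number of Poisson points in each ball, with none elsewhere in $Q_a$, shows that a descendant with $M$ vertices in $Q_a$ occurs with conditional probability at least $c^{(M+1)^2}$. Let $c_a\in(0,1]$ be the largest $c\le1$ that works for all descendants.

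\emph{Collars.} For each $(k+1)$-simplex $\sigma$ of the probe with a vertex in $Q_a$, choose such a vertex $x$. Add a new clone $x_\alpha$ of $x$ for each nonempty proper face $\alpha$ of $\sigma$. Join $x_\alpha$ only to the vertices of $\alpha$ and to those $x_{\alpha'}$ for which $\alpha'$ is comparable with $\alpha$. The new cliques are
\[
 \alpha\cup\{x_{\alpha_0},\dots,x_{\alpha_i}\},\qquad \alpha\subseteq\alpha_0\subsetneq\dots\subsetneq\alpha_i\subsetneq\sigma .
\]
They form the standard triangulation of $\partial\sigma\times[0,1]$ with $\partial\sigma$ at the bottom and its barycentric subdivision at the top. Together with $\sigma$, this collar is a ball. Orient its top-dimensional simplices $\sigma=\sigma_0,\sigma_1,\dots,\sigma_b$ coherently. Put $u_i=\langle\partial\sigma_i,f\rangle$ and $z_\sigma=\sum_{i=0}^b\partial\sigma_i$. The cycle $z_\sigma$ uses only the clones $x_\alpha$, so it lies in $K$.

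The collar has no relative $(k+1)$-cycles modulo $\partial\sigma$. Hence $u_1,\dots,u_b$ are linearly independent as functions of the new $k$-simplices. Either these functions or the differences $u_i-u_0$ can therefore be taken as new private variables.

Let $Y_a$ be the attachment of the probe with all its collars. Let $T_a$ consist of the $k$-simplices of $K$ that contain a collar vertex. Define
\[
 R_a^1=EP_a,\qquad R_a^0=EP_a-\sum_\sigma\frac{z_\sigma z_\sigma^*}{b+1}.
\]
The term $EP_a$ cancels the part of $-EP$ on the collars. Thus $Y_a+R_a^1=X_a'+\sum_\sigma\sum_{i\ge1}u_i^2$, which is equivalent to $X_a'$. In $Y_a+R_a^0$, each ball contributes
\[
 \sum_{i=0}^bu_i^2-\frac1{b+1}\Bigl(\sum_{i=0}^bu_i\Bigr)^2,
\]
a nonnegative form in the $u_i-u_0$. The remaining terms are $-Ef(\tau)^2$ for private variables $\tau$ of the probe. This proves (a).

\emph{Tuning.} Let $r_a$ be the larger of $1/c_a$ and the number of simplices of the collared probe with a vertex in $Q_a$. The bounds on $|T_a|$ and $\|R_a^i\|$ follow. Apply Lemma~\ref{lem:res} with $q=j^4$, choose one resonator for each interval, and let $\nu_j$ be uniform on their values. The first condition in \eqref{eq:thick} holds.

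Assign one of these resonators to each $\tau\in T_a$, building it from clones of a collar vertex of $\tau$. The result is a descendant with at most $Cj^{2/5}$ vertices in $Q_a$. Its attachment is equivalent to $Y_a$ plus the diagonal matrix of assigned values. Its probability is at least $\exp(-Cj^{4/5})$, which exceeds $2^{1-j}=\sum_{i\ge j}2^{-i}$ for $j\ge j_0$. After enlarging the probability space, we can therefore reserve disjoint events, one of probability $2^{-j}q^{-|T_a|}$ for each $j\ge j_0$ and each assignment, on which that descendant occurs. Replacing the attachment on each of these events proves (b).
\end{proof}

\begin{lemma}[Lipschitz bound for weak perturbations]\label{lem:weak}
Let $D,P\ge0$ be arbitrary forms and put $H=D+P$. Let $P_T$ project onto a set $T$ of coordinates. Put $\mathcal V=\R^T\cap\operatorname{range}H$ and $\rho=|T|-\dim\mathcal V$, and suppose the orthogonal projection onto $\mathcal V$ is at most $C_0H$. Let $g_E(x)=n_-(D-EP+xP_T)$. Then $g_E(-x)\ge g_E(0)+\rho$ for all $x>0$. If also $C_0x\le1/2$, then
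\[
 \int_0^\infty\bigl(g_E(-x)-\rho-g_E(x)\bigr)\frac{dE}{(1+E)^2}\le3|T|C_0x .
\]
\end{lemma}

The number $\rho$ accounts for null vectors that are present at every threshold, such as cocycles vanishing on $K$. The lemma shows that all other near-resonances are rare.

\begin{proof}
We have $P_T\ker H=\R^T\ominus\mathcal V$. So $\ker H$ has a complement $\mathcal M$ with $P_T\mathcal M\subseteq\mathcal V$, and the form $D-EP+xP_T$ splits over $\ker H\oplus\mathcal M$. The first summand has negative index $\rho$ for $x<0$ and $0$ for $x\ge0$. Monotonicity on $\mathcal M$ gives the first claim.

Use $H$ as the inner product on $\mathcal M$. The forms $P$ and $P_T$ become operators $0\le\mathsf p\le1$ and $0\le\mathsf q\le C_0$, with $\rank\mathsf q\le|T|$. For $C_0|x|\le1/2$, the negative index on $\mathcal M$ counts the eigenvalues of $(1+x\mathsf q)^{-1}\mathsf p$ above $(1+E)^{-1}$. Its integral over $E>-1$ against $(1+E)^{-2}dE$ is the trace of this operator. The integral in the lemma is therefore at most
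\[
 \tr\bigl[\bigl((1-x\mathsf q)^{-1}-(1+x\mathsf q)^{-1}\bigr)\mathsf p\bigr]\le\frac{2|T|C_0x}{1-C_0^2x^2}\le3|T|C_0x.\qedhere
\]
\end{proof}

\noindent\textbf{Completion of the proof of Theorem~\ref{thm:clt}(ii).}
\begin{proof}
Give every cube an independent probe. Fix an integer $r$ and a nonintegral $E>0$. Call $a$ \emph{good} if $r_a\le r$, and let $\chi_a$ be the indicator of this event. Call $a$ \emph{inner} if $Q_a$ is at distance more than $t$ from the complement of a block. The other cubes form a fraction $O(1/\ell+\ell/n)$ of $\Lambda_n$.

Let $\Lambda$ be a box containing the $t$-neighbourhood of $Q_a$, and let $B$ be the form $D-EP$ of $\Lambda\setminus Q_a$. For $i\in\{0,1\}$, define
\begin{align*}
 g^i_{a,\Lambda}(x)&=n_-(B+Y_a+R_a^i+xP_a)-\Ex_{V_a}n_-(B+Y_a+V_a),\\
 \tilde g^i_{a,\Lambda}(x)&=\Ex_{V_a}n_-(B+Y_a+R_a^i+xP_a+x^2V_a)-\Ex_{V_a}n_-(B+Y_a+V_a).
\end{align*}
For good $a$, both are bounded by $r$. Let $\nabla'_aG$ be $\nabla_aG$ with the probe in place of the variables of $a$. For inner $a$, Lemma~\ref{lem:template}(a) gives
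\begin{equation}\label{eq:grad}
 \nabla'_aG=(g^1_{a,\Lambda_n}-g^0_{a,\Lambda_n})(0)-(g^1_{a,\Lambda^a}-g^0_{a,\Lambda^a})(0).
\end{equation}

\emph{Step 1: the smoothed quantities are local.} Fix a colour, and let $\mathcal C$ be its set of inner cubes. Let $U\subseteq\mathcal C$ contain each cube independently with probability $u<1$. Let $\mathcal F_u$ be generated by $U$, the probes, and all variables except those of the cubes in $\mathcal C\setminus U$. We claim that for $0<|x|\le1$,
\begin{equation}\label{eq:smoothlocal}
 \Lim\, n^{-d}\sum_{a\in\mathcal C}\Ex\Bigl[\chi_a\bigl|\Ex[\tilde g^i_{a,\Lambda_n}(x)-\tilde g^i_{a,\Lambda^a}(x)\mid\mathcal F_u]\bigr|\Bigr]=0 .
\end{equation}
The random variable in the $a$th term is independent of the event $a\in U$. So, at the cost of a factor $(1-u)^{-1}$, we may restrict the sum to the set $\mathcal G$ of good cubes in $\mathcal C\setminus U$. This set and its templates are $\mathcal F_u$-measurable. By Jensen's inequality, we may also condition on the cubes of $\mathcal C\setminus\mathcal G$.

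Let $A$ and $A'$ collect the terms of $D-EP$ from simplices avoiding the cubes of $\mathcal G$, for $\Lambda_n$ and for the disjoint union of the blocks respectively. The two systems have the same independent attachments. Take $R_a=R_a^i+xP_a$ and $\gamma=x^2$. The conditional expectation is then $\Phi^a_A-\Phi^a_{A'}$, which is unchanged by passing to equivalent attachments. Also, $\rank(A-A')$ is at most the sum of $M_b$ over the non-inner cubes of $\Lambda_n$. Lemmas~\ref{lem:discrete} and~\ref{lem:template}(b) thus bound the left side of \eqref{eq:smoothlocal} by $C/((1-u)j)$ for every $j\ge j_0$. This proves the claim.

\emph{Step 2: smoothing is harmless for almost every $E$.} We apply Lemma~\ref{lem:weak} to $B+Y_a+R_a^i$ with $T=T_a$, and write $\rho^i_{a,\Lambda}$ for the resulting $\rho$. The corresponding form $H$ increases with $\Lambda$. So $\mathcal V\subseteq\R^{T_a}$ increases and is eventually constant. Once $\Lambda$ contains a ball of some finite random radius about $a$, the numbers $\rho^i_{a,\Lambda}$ are constant and the lemma holds with one finite constant $C_a$. The radius and $C_a$ do not depend on $E$, and their laws do not depend on $a$.

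For good $a$ and $0<x\le1$, put
\[
 w_{a,\Lambda}(x)=6r^2x+\sum_{i=0,1}\bigl(\tilde g^i_{a,\Lambda}(-x)-\rho^i_{a,\Lambda}-\tilde g^i_{a,\Lambda}(x)\bigr).
\]
With probability at least $1-rx$, all entries of $x^2V_a$ lie in $(-x,x)$. Dropping the subscripts, monotonicity and the first claim of Lemma~\ref{lem:weak} give
\begin{gather*}
 g^i(2x)-r^2x\le\tilde g^i(x)\le g^i(0)+r^2x,\\
 g^i(0)+\rho^i-r^2x\le\tilde g^i(-x)\le g^i(-2x)+r^2x .
\end{gather*}
Consequently,
\begin{equation}\label{eq:sandwich}
 \sum_i|g^i(0)-\tilde g^i(x)|\ \le\ w(x)\ \le\ 10r^2x+\sum_i\bigl(g^i(-2x)-\rho^i-g^i(2x)\bigr).
\end{equation}

Let $W_n(E,x)=n^{-d}\sum_a\Ex[\chi_aw_{a,\Lambda_n}(x)]$, summed over the cubes at distance more than $t$ from the complement of $\Lambda_n$. By \eqref{eq:smoothlocal} with $u=0$ and the stabilization of $\rho^i$, we have $\Lim|W_n-W_\ell|=0$. Hence $W_n(E,x)$ has a limit $W(E,x)\ge0$ for every nonintegral $E$. By \eqref{eq:sandwich}, Lemma~\ref{lem:weak} and bounded convergence,
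\[
 \int_0^\infty W(E,x)\frac{dE}{(1+E)^2}\le C(r)\,\Ex\min\{1,(1+C_a)x\}\longrightarrow0\qquad(x\downarrow0).
\]
By Fatou's lemma, almost every $E$ satisfies $\liminf_{j\to\infty}W(E,1/j)=0$ for every integer $r$. Fix such an $E$.

\emph{Step 3: the variance estimate.} Apply \eqref{eq:V1} with one set for the variables of each non-inner cube, and one set for the variables of all inner cubes of each colour. The non-inner cubes contribute nothing to $\Lim\,n^{-d}\Var G$. For each colour, apply \eqref{eq:V2} conditionally, and bound each variance by the mean square deviation from the value at the empty cube. That colour contributes at most
\[
 \int_0^1\sum_{a\in\mathcal C}\Ex\bigl(\Ex[\nabla'_aG\mid\mathcal F_u]\bigr)^2\,du .
\]
We have $|\nabla'_aG|\le2M'_a$, which is at most $2r$ for good $a$. For good $a$, replace each $g^i(0)$ in \eqref{eq:grad} by $\tilde g^i(x)$. The error is bounded by \eqref{eq:sandwich}, and the remaining terms vanish by \eqref{eq:smoothlocal}. The integrands are uniformly bounded after division by $n^d$, so
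\[
 \Lim\, n^{-d}\Var G\le4\,\Ex\bigl[(M_a')^2\one_{r_a>r}\bigr]+4r\,W(E,x).
\]
Let $x\to0$ along a suitable sequence, and then let $r\to\infty$. This proves \eqref{eq:additive}.

\emph{Step 4: positivity.} Condition on all variables except those of the cubes of one colour. Each such cube with no outside point within distance $t$ adds an independent copy of $F(Q_0)$ to $F(\Lambda_n)$. The expected number of these cubes is of order $n^d$. The variable $F(Q_0)$ is $0$ if the cube is empty, and $1$ if $K=L$ is a single $k$-simplex. Both events have positive probability, so $v>0$.
\end{proof}

\subsection{Sample computation}\label{ss:sample}

The following example shows why errors must be measured in the index of an eigenvalue. Let $k=1$, and let $K$ be a wedge of $n$ hollow triangles with cycles $c_1,\dots,c_n$. For $0\ne a\in\mathbb Z^n$, take a closed walk $v_0,\dots,v_{l-1}$ of length $l=3\sum_i|a_i|$ representing $c=\sum_i a_ic_i$. Add new vertices $y_0,\dots,y_{l-1},o$ and the $3l$ triangles
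\[
 v_iv_{i+1}y_i,\qquad v_{i+1}y_iy_{i+1},\qquad y_iy_{i+1}o\qquad(i\bmod l).
\]
They form a disc attached along the walk. Subdividing triangles raises their number $b$ in steps of two. The only $2$-chains with boundary in $K$ are the multiples of the whole disc, so $\Delta=cc^*/b$. If any one triangle is missing, then $\Delta=0$.

For $n=1$, $a=12$ and $b=108$, the last triangle raises an eigenvalue from $0$ to $4>2\sqrt3$. In general, the disc contributes $3aa^*/b$ in the orthonormal basis $c_i/\sqrt3$. Given $0\ne w\in\R^n$, take $a=qw+O(1)$ and $b=3q^2+O(1)$. The contribution tends to $ww^*$ as $q\to\infty$. Contributions of different discs add, so one insertion approximates any transition $A\mapsto A+ww^*$ with $A\ge0$. By the converse of rank-one interlacing \cite[Section~4.3]{HJ}, every pattern $0\le\lambda_1\le\lambda_1'\le\dots\le\lambda_n\le\lambda_n'$ is, up to additional zeros, a limit of spectra before and after one insertion.

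\subsection{Discussion}

The full persistent Laplacian is $\Delta+(\partial_k^K)^*\partial_k^K$. The two summands have orthogonal ranges, and the second has the same positive spectrum as the up-Laplacian of $K$ in degree $k-1$. For $k\ge1$, the number of its eigenvalues below $E$ is therefore
\[
 N_k^{K,L}(E)+N_{k-1}^{K,K}(E)-|K_{k-1}|.
\]
So the constant-time updates and the Gaussian limits for eigenvalue counts also hold for the full operator, with $m$ enlarged by $|K_{k-1}|$.

The constants in Corollary~\ref{cor:local}(b) are independent of the data but very large. The corollary shows that size-independent certified updates exist. It does not yet give a practical algorithm.

\section{Conclusion}\label{sec:concl}

One simplex can move a persistent Laplacian eigenvalue as far as interlacing allows. Even so, all spectral projectors are local on average, uniformly over complexes and thresholds. For random point clouds, the spectral statistics of Theorem~\ref{thm:clt} are local even at the scale of their fluctuations, and these fluctuations are Gaussian.

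Three questions remain open here. We do not know whether the degree in Theorem~\ref{thm:local} can be polynomial in $1/\varepsilon$. We have not shown that the exceptional set of thresholds in Theorem~\ref{thm:clt}(ii) is empty. Finally, the proof of that case uses noise to build collars and resonators, so for exact distances we obtain only case (i).

\end{document}
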